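# The osculating instrument: From linear to nonparametric sparse causation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse causation, the assumption that some of many exposures have no effect on an outcome, removes unmeasured confounding when the exposures follow a linear factor model. We determine what it achieves without a parametric model for either the exposures or the outcome. There are $p$ exposures, independent given a $q$-dimensional confounder, with unknown smooth conditional means. The outcome is an arbitrary function of the exposures and the confounder. If $k\ge q-1$ given exposures in general position have no effect, then the minimax error for the effect of another exposure is of order
$$n^{-1/2}+p^{-(k-q+2)/2}.$$
Each additional null exposure, even a binary one, therefore divides the unavoidable bias by $\sqrt p$. The rate is attained by a nonlinear analogue of the synthetic instrument, which we call the osculating instrument. When an unknown fraction $\nu$ of the exposures is null and almost all exposures are relevant, we construct uniformly valid confidence sets contained in $\lfloor 1/\nu\rfloor$ intervals of length $O(n^{-1/2})$. They need no plurality rule, and $p$ may be any positive power of $n$. The number of intervals cannot be reduced when $p\log n=o(n)$.

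## 1 Introduction

When many exposures share an unmeasured confounder, nearly all of them are associated with the outcome, although few may affect it. Tang, Kong and Wang (2023) turned this gap into an identification strategy. Under the models $X=\Lambda U+\epsilon$ and $Y=X^\top\beta+g(U)+\epsilon_y$, they project the loadings out of the exposures and obtain *synthetic instruments*. With $q$ confounders, $q$ exposures known to have no effect then identify $\beta$. So do $q+1$ unknown ones, under a plurality rule.

The projection works because the confounder moves the exposures within a linear subspace. This fails for logistic models of genotypes, for log-linear models of counts, and for most other nonlinear mechanisms. Tang et al. leave open both the extension to nonlinear treatment models and the construction of uniformly valid confidence intervals. Behind these lies a more basic question: how much of the identifying power comes from sparse causation, and how much from linearity?

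To separate the two, consider the model
$$X_l=m_l(U)+\epsilon_l,\qquad \mathbb E(\epsilon_l\mid U)=0,\qquad l=1,\dots,p,\tag{1}$$
$$Y=F(X,U,\epsilon_y).\tag{2}$$
The exposures are independent given $U$, and $\epsilon_y$ is independent of $(X,U)$. The functions $m_l$ are smooth and unknown, and $F$ is only measurable. Exposures may be discrete, and they may interact with each other and with $U$ in any way.

We make two contributions. First, we find the exact value of a null exposure. With no null exposures, the minimax error is of order $n^{-1/2}+p^{-1/2}$. The second term is the accuracy with which the exposures locate $U$. With $k\ge q-1$ known null exposures in general position, the minimax error is of order
$$n^{-1/2}+p^{-(k-q+2)/2},\tag{3}$$
even if all the other $p-k$ exposures are causal. The sharp threshold of the linear theory thus becomes a staircase. In the worst case the first $q-1$ null exposures are of no help, and each further one gains a factor $p^{-1/2}$. Nonlinearity can increase the gain: in a generic one-factor logistic model, the exact order is $n^{-1/2}+p^{-2^{k-1}}$.

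Second, we give uniformly valid inference when the null exposures are unknown. If they form a majority, and almost all exposures are relevant, we obtain a confidence interval of length $O(n^{-1/2})$ whenever $p\ge n^\delta$, for any fixed $\delta>0$. If they form a smaller fraction $\nu$, we obtain $\lfloor1/\nu\rfloor$ such intervals, and we show that this many are needed.

### 1.1 Related works

Wang and Blei (2019) proposed adjusting for a confounder estimated from multiple exposures, and D'Amour (2019) showed that this does not give identification in general. Ćevid et al. (2020) and Guo et al. (2022) treat linear models with dense confounding, and Saha et al. (2026) treat a categorical confounder. The closest nonparametric result is the null treatments theorem of Miao et al. (2023). It assumes that the joint law of $(X,U)$ is identified up to relabelling $U$, and that any $q$ confounded exposures are complete for $U$. Proximal methods (Miao et al., 2018) also rely on completeness. Finitely many binary variables cannot be complete for a continuous confounder, and we make no such assumption.

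Feng (2020) and Deaner et al. (2025) estimate treatment effects in nonparametric factor models with doubly robust scores. That approach asks for unit-level nuisance errors of order $o(n^{-1/4})$. Since a unit's confounder can be located only to within $p^{-1/2}$, it calls for $p\gg\sqrt n$. These methods also use smoothness of the outcome regression in $U$. We need neither condition.

Our instrument is Neyman orthogonal to a high order in the sense of Mackey et al. (2018). Bonhomme et al. (2024) used this property to remove incidental parameter bias to any order in parametric likelihood models, and noted that binary data limit the attainable order. Bonhomme et al. (2026) obtain it for known moment conditions by multiplying independent copies of the data. We borrow these ideas. In our problem the functions to be orthogonalized are unknown, their argument is never observed, and all but a few of the measurements may affect the outcome. The new steps are to learn the orthogonal moment accurately enough in this setting and to prove that the resulting bias is optimal.

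Our voting procedure follows Tang et al. (2023) and the confidence sets for invalid instruments of Kang et al. (2022) and Guo (2023). Returning a short list when valid sources are a minority is the idea of list-decodable learning (Charikar et al., 2017).

### 1.2 Outline of this paper

Section 2 gives the model and the limits of identification. Section 3 constructs the osculating instrument. Section 4 treats estimation, voting and average treatment effects, and Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 Framework, notation, and identifiability

### 2.1 The model

We observe independent copies of $(X,Y)$ from (1) and (2). A set $N$ of exposures is *null* if $F$ does not depend on $x_N$. For a set $T$, write $X_T=\prod_{l\in T}X_l$ and $m_T=\prod_{l\in T}m_l$, with $X_\emptyset=m_\emptyset=1$. The letter $T$ always indicates a product; other set subscripts indicate subvectors. By conditional independence, $\mathbb E(X_T\mid U)=m_T(U)$.

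Label the exposure of interest as $X_1$. Our main target is
$$\beta=\mathbb E(\epsilon_1Y)/\mathbb E(\epsilon_1^2).$$
To interpret it, let $Y(x)$ be the outcome when $X_1$ is set to $x$, and let $\bar Y(x,u)=\mathbb E\{Y(x)\mid U=u\}$. If $X_1'$ is an independent copy of $X_1$ given $U$, then
$$\beta=\frac{\mathbb E\big[(X_1-X_1')\{\bar Y(X_1,U)-\bar Y(X_1',U)\}\big]}{\mathbb E(X_1-X_1')^2}.$$
Thus $\beta$ is an average of causal slopes with nonnegative weights. It is the coefficient of $X_1$ under the linear outcome model of Tang et al., and the overlap-weighted treatment effect when $X_1$ is binary. Section 4.4 covers the unweighted effect.

Let $\|\cdot\|_{C^r}$ be the largest supremum norm of a partial derivative of order at most $r$. Fix $q$, a constant $c_0\in(0,1/8]$, and constants $M_r\ge1$.

**A1** (Regularity) The confounder has a density $f$ on $\Omega=[0,1]^q$ with $c_0\le f\le 1/c_0$. For all $l$ and $r\ge1$,
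$$|m_l|\le1,\qquad \|m_l\|_{C^r}\le M_r,\qquad \mathbb E(|\epsilon_l|^r\mid U)\le M_r,\qquad \mathbb E\epsilon_l^2\ge c_0.$$
The outcome satisfies $\mathbb EY^8\le M_8$ and $\operatorname{Var}(Y\mid X,U)\ge c_0$.

**A2** (Shared confounding) For all $u,u'\in\Omega$,
$$p^{-1}\sum_l\{m_l(u)-m_l(u')\}^2\ge c_0|u-u'|^2.$$

For linear $m_l$, Condition A2 is the usual requirement $\Lambda^\top\Lambda/p\succeq c_0I$. No smoothness is imposed on $f$, on $F$, or on the conditional laws of the $\epsilon_l$.

Limits are taken as $n,p\to\infty$ along an arbitrary sequence of models that satisfy the conditions with the same constants. Our asymptotic statements are therefore uniform over the model class.

### 2.2 Identifiability of the causal effect

We first show what a null set cannot achieve.

**Theorem 1** (Limits of identification). *Let $(X,U)$ satisfy A1, with binary exposures and $c_0\le m_l\le1-c_0$. Let $N\subset\{2,\dots,p\}$. Suppose that a linear differential operator $\mathcal D$, of order at most $\kappa$ and with smooth coefficients, satisfies*
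$$\mathcal Dm_T=0\quad\text{for all }T\subset N,\qquad \mathcal Dm_1\not\equiv0.\tag{4}$$
*Then there is $c>0$, depending only on $\mathcal D$, $m_1$ and the constants in A1, with the following property. For every $|\beta_0|\le cp^{-\kappa/2}$, there is an outcome model satisfying A1 in which $N$ is null, $\beta=\beta_0$, and $Y$ is a fair coin independent of $X$.*

This ambiguity remains with infinite data and a known treatment model. For example, suppose that $m_2,\dots,m_p$ are affine and $m_1(u)=e^{u_1}/4$. Then (4) holds with $N=\{2,\dots,p\}$ and $\mathcal D=\partial_1^p$. So for fixed $p$, the effect need not be identifiable even when all other exposures are known to be null. The useful question is how fast the ambiguity shrinks with $p$.

**Remark 1.** Smoothness of the outcome would not remove the ambiguity. If $U$ is uniform, omitting the cut-off in the proof gives outcome regressions with bounded derivatives of every order in $u$, and an ambiguity of at least $cp^{-\kappa}$.

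## 3 Identifying causal effects via the osculating instrument

### 3.1 A simple example

The error $\epsilon_1$ would be an ideal instrument, but computing it requires $m_1(U)$. Suppose that $q=1$, that $m_l(u)=u$ for $l\ge2$, and that $X_2,\dots,X_{k+1}$ are null. Let $W$ be the average of $X_{k+2},\dots,X_p$, so that $W-U$ has order $p^{-1/2}$.

The residual $X_1-m_1(W)$ differs from $\epsilon_1$ by a term of order $p^{-1/2}$. The outcome may be correlated with this term, because $W$ is built from causal exposures. Now consider
$$Z=X_1-\sum_{r=0}^k\frac{m_1^{(r)}(W)}{r!}\prod_{l=2}^{r+1}(X_l-W).$$
Given $U$, $W$ and $Y$, the $r$th product has mean $(U-W)^r$. The sum is therefore an unbiased estimate of a Taylor polynomial of $m_1$, evaluated at the unobserved point $U$. Hence
$$\mathbb E(ZY)=\mathbb E(\epsilon_1Y)+O(p^{-(k+1)/2}).$$
The many causal exposures supply the point of expansion, and the few null exposures supply its terms.

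### 3.2 The osculating instrument

Fix $N\subset\{2,\dots,p\}$ of size $k$, and put $A=\{2,\dots,p\}\setminus N$. A *substitute* is a function $W$ of $X_A$, with values in $[-1,1]^d$, such that $W=\mu(U)+\zeta$ for some $\mu:\Omega\to[-1,1]^d$, where for all $r$
$$\|\mu\|_{C^r}\le C_r,\qquad|\mu(u)-\mu(u')|\ge c|u-u'|,\qquad\mathbb E(|\zeta|^r\mid U)\le C_rp^{-r/2}.\tag{5}$$
Lemma S.1 shows that a fixed number of principal components form a substitute. The map $\mu$ need not be known.

For coefficient functions $\theta=(\theta_T)_{T\subset N}$, define
$$Z_\theta(w)=X_1-\sum_{T\subset N}\theta_T(w)X_T,\qquad R_\theta(w,u)=\mathbb E\{Z_\theta(w)\mid U=u\}.$$

**Definition 1** (Osculating instrument). The variable $Z_\theta(W)$ is an osculating instrument of order $\kappa$ if $\partial_w^\alpha R_\theta(w,u)=0$ at $w=\mu(u)$, for all $u\in\Omega$ and $|\alpha|<\kappa$.

In a linear factor model with $k=q$, the synthetic instrument $X_1-\Lambda_1\Lambda_N^{-1}X_N$ is osculating of every order. In general, the order depends on the following condition.

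**A3** (Relevance of order $\kappa$) For every $u$, the matrix $\{\partial^\alpha m_T(u)\}$, with rows $|\alpha|<\kappa$ and columns $T\subset N$, has full row rank and smallest singular value at least $c_1>0$.

Every set, including the empty set, is relevant of order one. The next condition is the analogue of the invertibility condition of Tang et al.

**A3′** (General position) For every $u$, each $q\times q$ submatrix of the Jacobian of $(m_l)_{l\in N}$ has smallest singular value at least $c_0$.

**Proposition 1.** *Under A1, Condition A3 holds for some $c_1>0$ in each of the following cases.*

1. *For some $c_2>0$, every $u$ and every unit vector $v$, at least $\kappa-1$ members of $N$ satisfy $|v^\top\nabla m_l(u)|\ge c_2$.*
2. *Condition A3′ holds and $\kappa=\max(k-q+2,1)$.*
3. *We have $q=1$ and $m_l(u)=\operatorname{expit}(a_l+\lambda_lu)$ for $l\in N$, the $2^k$ subset sums of the $\lambda_l$ are distinct, and $\kappa=2^k$.*

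*In the first two cases, $c_1$ depends only on $k$, $\kappa$ and the constants in the conditions.*

**Proposition 2.** *Under A1, A3 and (5), there is $\theta^*$ with $\|\theta_T^*\|_{C^r}\le C_r$ for all $r$, such that*
$$|\partial_w^\alpha R_{\theta^*}(w,u)|\le C|w-\mu(u)|^{\kappa-|\alpha|},\qquad|\alpha|<\kappa.\tag{6}$$
*If $N$ is null, then $\mathbb E\{Z_{\theta^*}(W)Y\}=\mathbb E(\epsilon_1Y)+O(p^{-\kappa/2})$.*

The coefficients $\theta^*$ involve derivatives of unknown functions of an unobserved variable. One observation makes them learnable.

**Observation 1.** The derivatives in Definition 1 fall only on $\theta$. Hence $\partial^\alpha Z_\theta(W)$ is observable for every candidate $\theta$, and we can require it to be nearly uncorrelated with functions of $W$. These requirements are only approximately correct, because $W\ne\mu(U)$. However, the error in the equation of order $|\alpha|$ has size $p^{-(\kappa-|\alpha|)/2}$, and it enters the bias multiplied by $|\zeta|^{|\alpha|}$. Every equation therefore contributes a bias of order at most $p^{-\kappa/2}$.

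## 4 Estimation via the osculating instrument

### 4.1 Estimation

Split the data into four equal parts, and from now on let $n$ be the size of each part. Let $\mathcal H^r$ be the $L^2$ Sobolev space of order $r$ on $[-1,1]^d$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Set
$$t=\max\{p^{-1/2},\,n^{-4/(8\kappa-1)}\},\qquad K=\lceil t^{-1/(8d)}\rceil,$$
$$\delta_0=t^{\kappa-1/4},\qquad\delta_\alpha=t^{\kappa-|\alpha|}\quad(\alpha\ne0).$$

**Algorithm 1** (Estimation with a given set $N$)

1. On the first part, compute the $d$ leading orthonormal eigenvectors $V$ of the empirical mean of $X_AX_A^\top$. Let $W$ be $p^{-1/2}V^\top X_A$, with each coordinate clipped to $[-1,1]$.
2. On the second part, let $\Pi$ be the least squares projection onto polynomials in $W$ of degree at most $K$. Let $\hat\theta$ minimize
$$Q(\theta)=\sum_{|\alpha|<\kappa}\delta_\alpha^{-2}\big\|\Pi\,\partial^\alpha Z_\theta(W)\big\|_n^2+\sum_{T\subset N}\|\theta_T\|^2_{\mathcal H^{10d\kappa}}.\tag{7}$$
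3. On the third part, let $\hat g_Y$ minimize $\|Y-g(W)\|_n^2+n^{-1/2}\|g\|^2_{\mathcal H^d}$. Define $\hat g_X$ likewise, with $X_1$ in place of $Y$.
4. On the fourth part, put $\hat Z=Z_{\hat\theta}(W)$, $\tilde Y=Y-\hat g_Y(W)$ and $\tilde X=X_1-\hat g_X(W)$. With $\mathbb E_n$ denoting the sample mean, return
$$\hat\beta_N=\frac{\mathbb E_n(\hat Z\tilde Y)}{\mathbb E_n(\hat Z\tilde X)},\qquad\hat\sigma_N^2=\frac{\mathbb E_n\{\hat Z^2(\tilde Y-\hat\beta_N\tilde X)^2\}}{\{\mathbb E_n(\hat Z\tilde X)\}^2}.$$

We set both outputs to zero if the denominator vanishes. Steps 2 and 3 are kernel ridge problems and reduce to finite linear systems. The algorithm never estimates the functions $m_l$ or the law of $U$.

### 4.2 Theoretical properties

Fix $d\ge d_0$, where $d_0=d_0(q,c_0,M_2)\ge q$ is given by Lemma S.1. The integers $k$ and $\kappa$ are also fixed.

**Theorem 2.** *Suppose that A1–A3 hold and $N$ is null.*

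1. *(Error rate) $\hat\beta_N-\beta=O_p(n^{-1/2}+p^{-\kappa/2})$, for any relative growth of $n$ and $p$.*
2. *(Asymptotic normality) If $n/p^\kappa\to0$, then $\sqrt n(\hat\beta_N-\beta)/\hat\sigma_N$ converges in law to $\mathcal N(0,1)$.*

*Moreover, $\hat\sigma_N=O_p(1)$ under A1–A3, whether or not $N$ is null.*

Theorems 1 and 2 match, which gives our main result.

**Corollary 1** (Minimax rate). *Let $\mathcal P$ be the class of models that satisfy A1, A2 and A3′ and in which a given set $N$ of size $k$ is null. Take $c_0$ sufficiently small, and put*
$$\kappa=\max(k-q+2,1),\qquad e_{n,p}=n^{-1/2}+p^{-\kappa/2}.$$
*Then $\hat\beta_N-\beta=O_p(e_{n,p})$ uniformly over $\mathcal P$. Conversely, for some $c>0$ and all large $n$ and $p$,*
$$\inf_{\tilde\beta}\sup_{\mathcal P}\mathbb P\big(|\tilde\beta-\beta|\ge c\,e_{n,p}\big)\ge1/4.$$
*The same two conclusions hold with $\kappa=2^k$ for binary exposures that satisfy A2, the bounds in Theorem 1, and case 3 of Proposition 1. Here $m_1$ and $(m_l)_{l\in N}$ are fixed, $m_1$ is not a linear combination of the $m_T$, and the supremum is over outcome models.*

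Thus root-$n$ estimation over $\mathcal P$ is possible if and only if $p\gtrsim n^{1/\kappa}$. With one confounder and no null exposure, it requires $p\gtrsim n$. Three null exposures reduce the requirement to $p\gtrsim n^{1/4}$ in the worst case, and to $p\gtrsim n^{1/8}$ in the generic logistic case.

### 4.3 Voting with the osculating instrument

Now suppose that the null exposures are unknown.

**A4** (Sparsity) At least $\lfloor\nu(p-1)\rfloor$ exposures are null, where $0<\nu\le1$.

**A5** (Widespread relevance) For some $c_2>0$, every $u$ and every unit vector $v$, at most $\omega p$ exposures satisfy $|v^\top\nabla m_l(u)|<c_2$.

Conditions A1 and A2 already imply A5 for some $\omega<1$. Indeed, the squared directional derivatives are bounded and have average at least $c_0$. A small $\omega$ expresses that the loadings are close to general position.

Let $L\ge1$ be an integer such that
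$$(L+1)\nu-\binom{L+1}{2}\omega>1.\tag{8}$$
For $L=1$, this is a proportional version of the majority rule of Miao et al. (2023). For small $\omega$, it holds with $L=\lfloor1/\nu\rfloor$. Fix $\nu'<\nu$ and $\omega'>\omega$ that also satisfy (8). This forces $\omega'<\nu'$.

**Algorithm 2** (Voting at level $1-\rho$)

1. Draw a panel $B$ of $b$ exposures uniformly from $\{2,\dots,p\}$, without replacement. Put $b_1=\lceil\nu'b\rceil$ and $k=\lceil\omega'b\rceil$.
2. For each $N\subset B$ of size $k$, run Algorithm 1. Form the interval $I_N=\hat\beta_N\pm z\hat\sigma_N/\sqrt n$, where $z$ is the upper $\rho/\{6\binom{b_1}{k}\}$ quantile of $\mathcal N(0,1)$.
3. Return the values that some coalition of $b_1$ panel members accepts unanimously:
$$\mathcal C=\bigcup_{G\subset B,\ |G|=b_1}\ \ \bigcap_{N\subset G,\ |N|=k}I_N.$$

**Theorem 3** (Uniformly valid confidence sets). *Assume A1, A2, A4, A5 and (8). Fix any integer $\kappa\ge1$ and $\rho\in(0,1)$, and suppose that $n/p^\kappa\to0$. There are constants $b$ and $C$, not depending on $n$ or $p$, such that with probability at least $1-\rho-o(1)$ the set $\mathcal C$ contains $\beta$ and is covered by $L$ intervals of length $Cn^{-1/2}$.*

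If $p\ge n^\delta$, any $\kappa>1/\delta$ will do. No plurality rule or minimum effect size is assumed, and the number of calls to Algorithm 1 does not grow with $n$ or $p$. Under the other conditions, rejecting A4 when $\mathcal C$ is empty gives a test of uniform asymptotic level $\rho$.

**Theorem 4** (The number of intervals). *Let $U$ be uniform, and let the exposures be binary with the bounds in Theorem 1. Let $m_1$ be fixed and nonconstant, and suppose that $p\log n=o(n)$. Then there are $\lfloor1/\nu\rfloor$ outcome models satisfying A1 and A4 such that the laws of the data are within $o(1)$ of each other in total variation, while the values of $\beta$ are pairwise at least $c(p\log n)^{-1/2}$ apart.*

A uniformly valid confidence set must contain all these values with probability at least $1-\rho\lfloor1/\nu\rfloor-o(1)$. It then cannot be covered by fewer than $\lfloor1/\nu\rfloor$ intervals of length $O(n^{-1/2})$. The restriction on $p$ is necessary up to the logarithm, since for $p\gg n$ Theorem 2 applies with $N=\emptyset$.

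Under the majority rule we also obtain a Lasso-type bound. Let $\beta_j$ be the target defined with $X_j$ in place of $X_1$, and let $s$ be the number of exposures that are not null.

**Corollary 2.** *Assume A1, A2, A4 and A5, with $2\nu-\omega>1$ and $\log p=o(n)$. For every fixed $\kappa$, there are estimators such that, for large $n$ and $p$, with probability at least $1-1/p$,*
$$\max_j|\hat\beta_j-\beta_j|\le\lambda_{n,p}:=C\big(\sqrt{\log p/n}+p^{-\kappa/2}\big).$$
*On this event, hard thresholding at $\lambda_{n,p}$ selects no null exposure and has $\ell_1$ error at most $2s\lambda_{n,p}$.*

### 4.4 Extension to average treatment effects

Let $X_1$ be binary with $c_0\le m_1\le1-c_0$, and let $\tau=\mathbb E\{Y(1)-Y(0)\}$. For $x\in\{0,1\}$, run step 2 of Algorithm 1 with
$$Z_\theta(w)=1-1\{X_1=x\}\sum_{T\subset N}\theta_T(w)X_T,$$
and call the fitted instrument $\hat Z_x$. Run step 3 with response $(1-\hat Z_x)Y$ to obtain $\hat g_x$. On the fourth part, let $\hat\tau$ and $\hat\sigma^2$ be the sample mean and variance of
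$$\{(1-\hat Z_1)Y+\hat Z_1\hat g_1(W)\}-\{(1-\hat Z_0)Y+\hat Z_0\hat g_0(W)\}.\tag{9}$$

**Theorem 5.** *Under this overlap condition, Theorems 2 and 3 and the minimax rate over $\mathcal P$ hold for $\tau$, with $(\hat\tau,\hat\sigma)$ in place of $(\hat\beta_N,\hat\sigma_N)$.*

## 5 Discussion

Sparse causation keeps much of its force without linear models. Exact identification at fixed $p$ is lost, but a fixed number of null exposures reduces the ambiguity to any prescribed power of $1/p$. This happens although the confounder itself is never located more accurately than $p^{-1/2}$.

Our results do not contain those of Tang et al., which allow fixed $p$, an unbounded confounder and some dependence among the errors. We use conditional independence and a high degree of smoothness of the $m_l$. Our lower bounds use binary exposures; richer null exposures can do better in particular models.

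The constants are large, especially in Algorithm 2, and the choices of $d$ and $b$ depend on the constants of the model class. We have not studied data-driven tuning, efficiency or finite-sample performance. The minimax rate under low smoothness is also open in this setting.

---

# Supplementary material

## Notation

Constants $c$ and $C$ never depend on $n$ or $p$. The symbols $\mathbb E$ and $\|\cdot\|_2$ refer to a new observation, with fitted functions held fixed.

To treat Theorems 2 and 5 together, let $(S_0,S_1)$ be $(X_1,1)$, $(1,X_1)$ or $(1,1-X_1)$. The last two choices are used only under overlap. Let $\bar S_0(u)$ and $\bar S_1(u)$ be their conditional means, so that $\bar S_1\ge c_0$, and write
$$Z_\theta(w)=S_0-S_1\sum_T\theta_T(w)X_T,\qquad R_\theta(w,u)=\bar S_0(u)-\bar S_1(u)\sum_T\theta_T(w)m_T(u).$$

Put $h=1/K$ and $r_0=8d\kappa$. The definitions of $t$ and $K$ give $t\to0$ and
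$$n^{-1/2}\le t^{\kappa-1/8},\qquad h^{-d}\le Ct^{-1/8},\qquad h^{r_0}\le t^\kappa,\qquad t^\kappa\le p^{-\kappa/2}+o(n^{-1/2}).\tag{S1}$$

Let $\|\theta\|^2$ be the penalty in (7), and let $(e_j)$ be an orthonormal basis of $\mathcal H^d$. Sobolev embedding gives
$$\|\theta_T\|_{C^{r_0+\kappa}}\le C\|\theta\|,\qquad\sup_w\sum_je_j(w)^2\le C.\tag{S2}$$

Partition $\Omega$ into $K^q$ cubes $I$ of side $h$, and define
$$\|\varphi\|_*^2=h^q\sum_I\sup_I\varphi^2.$$

## S.1 Lemmas

**Lemma S.1** (Principal components). *Under A1 and A2, there is $d_0(q,c_0,M_2)\ge q$ such that, for each fixed $d\ge d_0$, step 1 of Algorithm 1 satisfies (5) with probability tending to one. Here $\mu=p^{-1/2}V^\top m_A$.*

The remaining lemmas assume A1 and are conditional on such a $V$.

**Lemma S.2** (Extension). *There is a linear map $\mathcal E$ from functions on $\Omega$ to functions on $\mathbb R^d$ such that $(\mathcal E\varphi)\circ\mu=\varphi$ and $\|\mathcal E\varphi\|_{C^r}\le C_r\|\varphi\|_{C^r}$ for every $r$.*

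**Lemma S.3** (Comparison of norms). *With probability tending to one, the following hold for all $\varphi$ with $\|\varphi\|_{C^{r_0}}\le1$ and all integers $0\le r\le\kappa$:*

(a) $\|\varphi\|_{C^d}\le Ct^{-3/16}(\|\varphi\|_*+t^\kappa)$;

(b) $\big\|\varphi(U)|\zeta|^r\big\|_n+\big\|\varphi(U)|\zeta|^r\big\|_2\le Ct^r\|\varphi\|_*$;

(c) $\|\varphi\|_*\le C\{\|\Pi\varphi(U)\|_n+t^\kappa\}$.

**Lemma S.4** (The fitted instrument). *Under A3, we have $\|\hat\theta\|=O_p(1)$ and $R_{\hat\theta}(W,U)=\psi(W)+\Delta$, where*
$$\|\psi\|_{\mathcal H^d}=O_p(t^{\kappa-7/16}),\qquad\|\Delta\|_2=O_p(t^\kappa).$$

**Lemma S.5** (The outcome regression). *Let $\hat g$ be the fit in step 3 for a response $Y^\circ$ with bounded second moment. Then $\|\hat g\|_\infty=O_p(n^{1/4})$, $\|\hat g(W)\|_2=O_p(1)$, and*
$$\sup_{\|\psi\|_{\mathcal H^d}\le1}\big|\mathbb E[\psi(W)\{Y^\circ-\hat g(W)\}]\big|=O_p(t^{7/16}).$$

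## S.2 Proofs of propositions and lemmas

**Proof of Proposition 1.** We use a known fact about products of linear forms (see Berget, 2010), and include its proof. Suppose that at each $v\ne0$, at least $r$ of the linear forms $\ell_l$, $l\in N$, are nonzero. Then the products of $r$ forms with distinct indices span the space $P_r$ of homogeneous polynomials of degree $r$.

This is trivial for $r=0$. For $r\ge1$, deleting any $\ell_l$ leaves a family with the property for $r-1$. By induction, the span of the products contains $\ell_lP_{r-1}$ for every $l$. The forms have no common nonzero root, so they span $P_1$. Hence $\sum_l\ell_lP_{r-1}=P_r$.

In case 1, fix $u$ and take $\ell_l(v)=v^\top\nabla m_l(u)$. The span of the $m_T$ contains $\prod_{l\in T}\{m_l-m_l(u)\}$, whose Taylor expansion at $u$ is $\prod_{l\in T}\ell_l$ plus terms of higher degree. Applying the fact for $r=\kappa-1,\dots,0$ shows that the matrix in A3 has full row rank. Its smallest singular value is a continuous function of finitely many derivatives of the $m_l$ at $u$. By A1 and the hypothesis, these range over a compact set, on which the function is positive. This gives $c_1$.

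In case 2, we may assume $k\ge q$. Among any $q$ members of $N$, one satisfies $|v^\top\nabla m_l(u)|\ge c_0/\sqrt q$. So at least $k-q+1$ members do, and case 1 applies.

In case 3, put $\Xi(u)=\prod_{l\in N}(1+e^{a_l+\lambda_lu})$ and $\lambda(T)=\sum_{l\in T}\lambda_l$. The $m_T$ span the same space as the $2^k$ functions $e^{\lambda(T)u}/\Xi(u)$. The Wronskian of the latter is a positive function times the Vandermonde determinant of the $\lambda(T)$. It is therefore bounded away from zero on $[0,1]$. ∎

**Proof of Lemma S.1.** Put $x=p^{-1/2}X_A$ and $\bar m=p^{-1/2}m_A$. Then $|\bar m|\le1$, and each partial derivative of $\bar m$ of order at most $r$ has Euclidean norm at most $M_r$. This gives the first bound in (5).

Given $U$, each coordinate of $V^\top\epsilon_A$ is a sum of independent centered variables with weights of unit $\ell_2$ norm. Its moments are bounded by the Marcinkiewicz–Zygmund inequality. Clipping does not increase the distance to $\mu(U)$. This gives the third bound.

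For the second, let $\Sigma=\mathbb E\{\bar m(U)\bar m(U)^\top\}$ and $\hat\Sigma=\mathbb E_n(xx^\top)$. The matrix $\mathbb E(xx^\top)-\Sigma$ is diagonal with entries at most $M_2/p$. Also, $\hat\Sigma-\mathbb E(xx^\top)$ has mean squared Frobenius norm at most $\mathbb E|x|^4/n\le C/n$. So $\|\hat\Sigma-\Sigma\|_{\rm op}=o_p(1)$.

Let $P=VV^\top$. Let $P'$ be an orthogonal projection of rank $d$ whose range contains the values of $\bar m$ on a regular grid of $\lfloor d^{1/q}\rfloor^q$ points. Since $\operatorname{tr}(P\hat\Sigma)\ge\operatorname{tr}(P'\hat\Sigma)$,
$$\mathbb E|(\mathrm{Id}-P)\bar m(U)|^2\le\mathbb E|(\mathrm{Id}-P')\bar m(U)|^2+2d\|\hat\Sigma-\Sigma\|_{\rm op}\le C(q,M_2)d^{-2/q}+o_p(1).$$

For each unit vector $v$, the function $v^\top(\mathrm{Id}-P)\bar m$ has $C^2$ norm at most $M_2$. Such functions form a relatively compact subset of $C^1(\Omega)$. On this subset, a small $L^2$ norm therefore implies a small $C^1$ norm. Since $f\ge c_0$, for $d\ge d_0(q,c_0,M_2)$ the map $(\mathrm{Id}-P)\bar m$ is $\sqrt{c_0}/4$-Lipschitz with probability tending to one.

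Removing $k+1$ exposures changes the constant in A2 by $O(1/p)$. For large $p$ we conclude that
$$|\mu(u)-\mu(u')|=|P\{\bar m(u)-\bar m(u')\}|\ge(\sqrt{c_0}/2-\sqrt{c_0}/4)|u-u'|.\qquad∎$$

**Proof of Lemma S.2.** Stein's theorem (1970, Chapter VI, Theorem 5) gives a single linear extension operator from $\Omega$ to $\mathbb R^q$ that is bounded on the $L^\infty$ Sobolev space of every order. Write $\varphi^e$ for the extension of $\varphi$; its highest derivatives are understood almost everywhere.

It suffices to find $\iota:\mathbb R^d\to\mathbb R^q$ with $\|\iota\|_{C^r}\le C_r$ and $\iota\{\mu(u)\}=u$ on $\Omega$. We then set $\mathcal E\varphi=\varphi^e\circ\iota$.

By (5), the Jacobian of $\mu$ at $u_0\in\Omega$ has a left inverse $J$ of bounded norm. The map $J\mu^e$ has identity Jacobian at $u_0$. By the inverse function theorem, it has a local inverse on a ball of fixed radius, with bounded derivatives. Composing this inverse with $J$ gives a map $\iota_0$ such that $\iota_0\{\mu(u)\}=u$ for $u$ within a fixed distance of $u_0$. By the second bound in (5), this identity holds whenever $u\in\Omega$ and $\mu(u)$ lies in a sufficiently small fixed ball around $\mu(u_0)$.

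Cover $\mu(\Omega)$ by a bounded number of such balls, shrunk by half. Combine the maps $\iota_0$ using smooth cut-off functions that are supported in the balls and sum to one on $\mu(\Omega)$. ∎

**Proof of Proposition 2.** We prove (6) for all three choices of $(S_0,S_1)$. Let $\vartheta(u)$ be the solution of minimum norm to
$$\sum_T\vartheta_T(u)\,\partial^\alpha m_T(u)=\partial^\alpha(\bar S_0/\bar S_1)(u),\qquad|\alpha|<\kappa.$$
By A1 and A3, it has bounded derivatives of every order. Define
$$R^\circ(u',u)=\bar S_0(u)-\bar S_1(u)\sum_T\vartheta_T^e(u')m_T(u).$$
Taylor's theorem around $u'$ gives $|R^\circ(u',u)|\le C|u-u'|^\kappa$ for $u,u'\in\Omega$. Hence the derivatives of $R^\circ(\cdot,u)$ of order less than $\kappa$ vanish at $u$.

Take $\theta^*=\mathcal E\vartheta$, so that $R_{\theta^*}(w,u)=R^\circ\{\iota(w),u\}$. By the chain rule, its $w$-derivatives of order less than $\kappa$ vanish at $\mu(u)$. Taylor's theorem now gives (6).

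For $(S_0,S_1)=(X_1,1)$ and any $\theta$,
$$Z_\theta(W)=\epsilon_1+R_\theta(W,U)-\sum_T\theta_T(W)\{X_T-m_T(U)\}.\tag{S3}$$
The last sum has mean zero given $(U,X_1,X_A)$. If $N$ is null, it also has mean zero given $(U,X_1,X_A,Y)$. The final claim follows from (5), (6) and the Cauchy–Schwarz inequality. ∎

**Proof of Lemma S.3.** Let $P_I$ be the Taylor polynomial of $\varphi$ of degree $r_0-1$ at the center of $I$. Taylor's theorem and the equivalence of norms on polynomials give, for $|\gamma|\le d$,
$$\sup_I|\partial^\gamma(\varphi-P_I)|\le Ch^{r_0-|\gamma|},\qquad\sup_I|\partial^\gamma P_I|\le Ch^{-|\gamma|}\sup_I|P_I|.\tag{S4}$$
Also $\sup_I|\varphi|\le h^{-q/2}\|\varphi\|_*$, and $h^{-d-q/2}\le Ct^{-3/16}$ because $q\le d$. This proves (a).

The variable $n^{-1}\sum_i1\{U_i\in I\}|\zeta_i/t|^{2r}$ has mean at most $Ch^q$ and variance at most $Ch^q/n$. By Chebyshev's inequality, it is at most $C'h^q$ for all $I$ and $r$, except with probability
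$$Ch^{-2q}/n\le Ct^{3/2}.$$
Summing over $I$ proves the empirical bound in (b). The bound on the mean proves the population bound.

For (c), divide each $I$ into a fixed number of equal subcubes. By (S4), this number can be chosen so that $|P_I|\ge\frac12\sup_I|P_I|$ on the subcube containing a maximizer of $|P_I|$. By the same Chebyshev bound, every subcube contains at least $cnh^q$ sample points with probability tending to one. Then
$$h^q\sup_IP_I^2\le Cn^{-1}\sum_{i:U_i\in I}P_I(U_i)^2.$$
Summing over $I$ and using (S4) gives
$$\|\varphi\|_*\le C\{\|\varphi(U)\|_n+t^\kappa\}.\tag{S5}$$

Let $\psi=\mathcal E\varphi$. By Jackson's theorem, $\psi$ is within $CK^{-r_0}\le Ct^\kappa$ of a polynomial of degree at most $K$, uniformly on $[-1,1]^d$. Moreover, $|\psi(W)-\varphi(U)|\le C\|\varphi\|_{C^1}|\zeta|$. By (a), and by (b) for the constant function,
$$\|(\mathrm{Id}-\Pi)\varphi(U)\|_n\le Ct^{13/16}\|\varphi\|_*+Ct^\kappa.$$
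Insert this in (S5). Since $t\to0$, the term in $\|\varphi\|_*$ can be absorbed on the left. ∎

**Proof of Lemma S.4.** *Step 1: sampling noise.* Condition on $(U_i,W_i)$ for all observations in the second part. This fixes $\Pi$, whose rank is at most $(K+1)^d\le Ct^{-1/8}$.

Let $\xi$ be either $S_0-\bar S_0(U)$ or one of the variables $S_1X_T-\bar S_1(U)m_T(U)$. Since $W$ uses neither $X_1$ nor $X_N$, the $\xi_i$ are conditionally independent and centered, with bounded variance. By the Cauchy–Schwarz inequality,
$$\sup_{\|g\|_{\mathcal H^d}\le1}\|\Pi\{g(W)\xi\}\|_n^2\le\sum_j\|\Pi\{e_j(W)\xi\}\|_n^2.$$
By (S1) and (S2), the right side has conditional mean at most
$$Cn^{-1}\sum_i\Pi_{ii}\le Ct^{2\kappa-3/8}\le C\delta_0^2.$$
Apply this with $g=1$ and $g=\partial^\alpha\theta_T$. Uniformly in $\theta$ and $|\alpha|<\kappa$, we obtain
$$\big\|\Pi\{\partial^\alpha Z_\theta(W)-\partial_w^\alpha R_\theta(W,U)\}\big\|_n\le O_p(\delta_0)(1+\|\theta\|).\tag{S6}$$

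*Step 2: comparison with $\theta^*$.* We have $\delta_\alpha\ge\max(\delta_0,t^{\kappa-|\alpha|})$. So (5), (6) and (S6) give $Q(\theta^*)=O_p(1)$, and hence $Q(\hat\theta)=O_p(1)$. Using (S6) again,
$$\|\hat\theta\|=O_p(1),\qquad\|\Pi\,\partial_w^\alpha R_{\hat\theta}(W,U)\|_n=O_p(\delta_\alpha).\tag{S7}$$

*Step 3: downward induction.* Put $\varphi_\alpha(u)=\partial_w^\alpha R_{\hat\theta}\{\mu(u),u\}$. By (S2), $\|\varphi_\alpha\|_{C^{r_0}}=O_p(1)$, so Lemma S.3 applies to $\varphi_\alpha$ after rescaling. Taylor's theorem gives
$$\partial_w^\alpha R_{\hat\theta}(W,U)=\varphi_\alpha(U)+\sum_{0<|\gamma|<\kappa-|\alpha|}\varphi_{\alpha+\gamma}(U)\frac{\zeta^\gamma}{\gamma!}+O\big(\|\hat\theta\|\,|\zeta|^{\kappa-|\alpha|}\big).\tag{S8}$$

We claim that $\|\varphi_\alpha\|_*=O_p(\delta_\alpha)$ for all $|\alpha|<\kappa$. Suppose this is known for all indices of higher order; nothing is needed when $|\alpha|=\kappa-1$. By Lemma S.3(b), each term in the sum in (S8) has empirical and population norm
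$$O_p(t^{|\gamma|}\delta_{\alpha+\gamma})=O_p(t^{\kappa-|\alpha|}).$$
The remainder has the same order. So (S7) gives $\|\Pi\varphi_\alpha(U)\|_n=O_p(\delta_\alpha)$, and Lemma S.3(c) completes the induction.

*Step 4: conclusion.* Taking $\alpha=0$ in (S8) gives
$$\|R_{\hat\theta}(W,U)-\varphi_0(U)\|_2=O_p(t^\kappa).$$
Let $\psi=\mathcal E\varphi_0$. By Lemmas S.2 and S.3(a),
$$\|\psi\|_{C^d}=O_p(t^{-3/16}\delta_0)=O_p(t^{\kappa-7/16}).$$
This bounds $\|\psi\|_{\mathcal H^d}$. It also gives $\|\psi(W)-\varphi_0(U)\|_2=O_p(t^{\kappa+9/16})$, which completes the bound on $\Delta$. ∎

**Proof of Lemma S.5.** Comparing $\hat g$ with zero gives $\|\hat g(W)\|_n=O_p(1)$ and $\|\hat g\|_{\mathcal H^d}=O_p(n^{1/4})$. The supremum norm bound follows from (S2).

Expand functions in the basis $(e_j)$ and take second moments. By (S2), uniformly over $\psi,\psi'$ in the unit ball of $\mathcal H^d$,
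$$|(\mathbb E_n-\mathbb E)\psi(W)Y^\circ|+|(\mathbb E_n-\mathbb E)\psi(W)\psi'(W)|=O_p(n^{-1/2}).$$
Hence
$$\|\hat g(W)\|_2^2\le\|\hat g(W)\|_n^2+O_p(n^{-1/2})\|\hat g\|_{\mathcal H^d}^2=O_p(1).$$
The first-order condition is $\mathbb E_n[\psi(W)\{Y^\circ-\hat g(W)\}]=n^{-1/2}\langle\psi,\hat g\rangle_{\mathcal H^d}$. Combining it with the uniform bound shows that the supremum in the lemma is $O_p(n^{-1/4})$. Finally, $n^{-1/4}\le t^{7/16}$ by (S1). ∎

## S.3 Proofs of theorems

### Proof of Theorem 1

Multiply $\mathcal D$ by a bump function of suitable sign. We may then assume that its coefficients have compact support in the interior of $\Omega$, that $\mathcal Dm_1\ge0$, and that $\int\mathcal Dm_1>0$. Let $\mathcal D^*$ be its formal adjoint.

Let $x$ denote the values of the exposures outside $N$, including $X_1$. Let $P(x\mid u)$ be their conditional mass function and $\ell=\log P$. All derivatives below are in $u$.

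Given $U$, the score $\nabla\ell$ is a sum of at most $p$ bounded, independent, centered vectors. By Chebyshev's inequality, there is a fixed smooth $\chi:\mathbb R^q\to[0,1]$ with compact support such that $\chi(p^{-1/2}\nabla\ell)=1$ with conditional probability at least $1-c_0/2$. Define
$$\Gamma(x,u)=x_1\,\chi(p^{-1/2}\nabla\ell)\,P(x\mid u).$$
Since $m_1\ge c_0$, we have $\sum_x\Gamma(x,u)\ge c_0/2$.

Every derivative of $\ell$ is $O(p)$, and $|\nabla\ell|\le C\sqrt p$ on the support of $\Gamma$. On that support, for $1\le|\gamma|\le\kappa$,
$$|\partial^\gamma\ell|\le Cp^{|\gamma|/2},\qquad|\partial^\gamma(p^{-1/2}\nabla\ell)|\le Cp^{|\gamma|/2}.$$
The chain and product rules give $|\partial^\alpha\Gamma|\le Cp^{|\alpha|/2}P$ for $|\alpha|\le\kappa$. So for all $|\eta|$ below a constant, the outcome model
$$\mathbb P(Y=1\mid X,U=u)=\frac12+\eta\,p^{-\kappa/2}\frac{\mathcal D^*\Gamma(x,u)}{f(u)P(x\mid u)}\tag{S9}$$
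takes values in $[1/4,3/4]$. It satisfies A1 and does not involve $X_N$.

The mass function $P(x_N\mid u)$ is a linear combination of the $m_T$. Therefore
$$\int\mathcal D^*\Gamma(x,u)\,P(x_N\mid u)\,du=\int\Gamma(x,u)\,\mathcal DP(x_N\mid u)\,du=0.$$
It follows that $\mathbb P(Y=1\mid X)=1/2$.

On the other hand, $\mathcal D$ annihilates constants because $m_\emptyset=1$. Hence
$$\mathbb E(\epsilon_1Y)=\eta\,p^{-\kappa/2}\sum_x\int(x_1-m_1)\mathcal D^*\Gamma\,du=-\eta\,p^{-\kappa/2}\int(\mathcal Dm_1)\sum_x\Gamma\,du.$$
The last integral is at least $(c_0/2)\int\mathcal Dm_1$, and $\mathbb E\epsilon_1^2\le1/4$. Varying $\eta$ proves the theorem. ∎

### Proof of Theorem 2

Condition on the first three parts of the data. By Lemmas S.4 and S.5,
$$\big|\mathbb E\{R_{\hat\theta}(W,U)\tilde Y\}\big|\le\|\psi\|_{\mathcal H^d}\,O_p(t^{7/16})+\|\Delta\|_2\|\tilde Y\|_2=O_p(t^\kappa).$$
The same bound holds with $\tilde X$ in place of $\tilde Y$. Since $\epsilon_1$ is orthogonal to functions of $W$, (S3) gives
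$$\mathbb E(\hat Z\tilde X)=\mathbb E\epsilon_1^2+O_p(t^\kappa),\qquad\mathbb E(\hat Z\tilde Y)=\mathbb E(\epsilon_1Y)+O_p(t^\kappa).\tag{S10}$$
Only the second identity uses that $N$ is null.

Every moment of $\hat Z$ given $(U,X_A)$ is uniformly $O_p(1)$. For $\hat g$ equal to $\hat g_X$ or $\hat g_Y$, Lemma S.5 therefore gives
$$\mathbb E(\hat Z^2\hat g^2)=O_p(1),\qquad\mathbb E(\hat Z^4\hat g^4)\le O_p(1)\|\hat g\|_\infty^2\|\hat g(W)\|_2^2=O_p(n^{1/2}).$$
By A1 and the Cauchy–Schwarz inequality, $\hat ZY$ and $\hat ZX_1$ have fourth moments $O_p(1)$. So $\hat Z\tilde X$ and $\hat Z\tilde Y$ have second moments $O_p(1)$ and fourth moments $O_p(n^{1/2})$.

Consequently, their sample means are within $O_p(n^{-1/2})$ of their expectations. Their sample second moments, including the mixed one, are within $o_p(1)$ of their expectations. Together with (S1), (S10) and $\mathbb E\epsilon_1^2\ge c_0$, this proves part 1. It also shows that $\hat\beta_N$ and $\hat\sigma_N$ are $O_p(1)$ whether or not $N$ is null.

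For part 2, let $\xi=\hat Z(\tilde Y-\beta\tilde X)$, so that
$$\hat\beta_N-\beta=\mathbb E_n\xi\big/\mathbb E_n(\hat Z\tilde X).$$
By (S1) and (S10), $\mathbb E\xi=o_p(n^{-1/2})$. In (S3), $\epsilon_1$ is orthogonal to the other terms, so
$$\operatorname{Var}\xi\ge\mathbb E\{\hat Z^2\operatorname{Var}(Y\mid X,U)\}\ge c_0\,\mathbb E\epsilon_1^2\ge c_0^2.$$
Since $\mathbb E\xi^4/n=o_p(1)$, Lyapunov's central limit theorem applies conditionally. The numerator of $\hat\sigma_N^2$ equals $\operatorname{Var}\xi+o_p(1)$, by the convergence of the second moments and of $\hat\beta_N$. Slutsky's lemma completes the proof. ∎

### Proof of Corollary 1

The upper bounds follow from Proposition 1 and Theorem 2.

For the lower bound over $\mathcal P$, take $U$ uniform, binary exposures, and $m_1(u)=e^{u_1}/4$. For $l\in A$, take $m_l(u)=(1+u_i)/3$, with $i$ cycling through the coordinates. For $l\in N$, take $m_l(u)=1/2+\lambda_l^\top u$. Choose the $\lambda_l$ small, with any $q$ of them linearly independent, and with $\min(k,q-1)$ of them having first coordinate zero. Conditions A1, A2 and A3′ hold for small $c_0$ and large $p$.

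Each $m_T$ is a polynomial in $u_1$ of degree less than $\kappa$. So (4) holds with $\mathcal D=\partial_1^\kappa$. Theorem 1 gives two models with the same observed law whose effects are $cp^{-\kappa/2}$ apart.

Next take $\mathbb P(Y=1\mid X,U)=1/2+\beta X_1$, with $\beta=0$ or $\beta=c'n^{-1/2}$. The Kullback–Leibler divergence between the two laws of the data is at most $Cc'^2$. For small $c'$, their total variation distance is at most $1/2$. Le Cam's two-point bound, applied to whichever pair is farther apart, gives the claim.

In the logistic case, use the notation from the proof of Proposition 1 and take
$$\mathcal D\varphi=\prod_{T\subset N}\{\partial-\lambda(T)\}(\Xi\varphi).$$
This operator has order $2^k$, and its kernel is exactly the span of the $m_T$. So (4) holds, and the same argument applies. ∎

### Proof of Theorem 3

Fix $\omega''\in(\omega,\omega')$. Call the panel *good* if it has two properties:

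- It contains at least $b_1$ null exposures.
- For every $u$ and unit $v$, at most $\omega''b$ of its members satisfy $|v^\top\nabla m_l(u)|<c_2/2$.

The maps $(u,v)\mapsto v^\top\nabla m_l(u)$ are uniformly Lipschitz. So the second property follows from its version with threshold $c_2$ on a finite net of fixed size. By Hoeffding's inequality for sampling without replacement, the panel is good with probability at least $1-Ce^{-cb}$ for large $p$. Choose $b$ so that $Ce^{-cb}\le\rho/3$ and $(\omega'-\omega'')b\ge\kappa$.

Condition on a good panel. Every $N\subset B$ of size $k$ satisfies case 1 of Proposition 1, and hence A3. The panel contains a null coalition $G^*$ of size $b_1$. By Theorem 2 and a union bound, $\beta$ lies in $I_N$ for all $N\subset G^*$ with probability at least $1-\rho/3-o(1)$. On that event $\beta\in\mathcal C$.

Let $\bar\ell$ be the greatest length of an $I_N$. By the last statement of Theorem 2, there is $C$ such that $2\bar\ell\le Cn^{-1/2}$ with probability at least $1-\rho/3-o(1)$.

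Now take any $L+1$ points of $\mathcal C$, with coalitions $G_0,\dots,G_L$ that accept them. Suppose that every two coalitions share at most $k-1$ members. Since $k-1<\omega'b$,
$$\Big|\bigcup_iG_i\Big|\ge(L+1)b_1-\binom{L+1}{2}(k-1)>b,$$
which is impossible. So two of the coalitions share a set $N$ of size $k$, and the corresponding points both lie in $I_N$.

A subset of $\mathcal C$ whose points are pairwise more than $\bar\ell$ apart thus has at most $L$ elements. The intervals of radius $\bar\ell$ around a maximal such subset cover $\mathcal C$. ∎

### Proof of Theorem 4

Put $L_0=\lfloor1/\nu\rfloor$. Choose disjoint sets $N_1,\dots,N_{L_0}\subset\{2,\dots,p\}$, each of size $\lfloor\nu(p-1)\rfloor$. Choose a direction $v$ and a smooth function $a$, compactly supported in the interior of $\Omega$, with $\int a\,\partial_vm_1\ne0$.

Let $P(x\mid u)$ now be the conditional mass function of all the exposures, and let $s_l=\partial_v\log P(x_l\mid u)$. Define
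$$H=\frac{\partial_v(aP)}{P}=\partial_va+a\sum_{l=1}^ps_l,$$
and, for $i=1,\dots,L_0$,
$$F_i=\frac12+\frac{\eta}{\sqrt{p\log n}}\Big(a\sum_{r=1}^{L_0}r\sum_{l\in N_r}s_l-iH\Big).$$
These functions have three properties:

- $F_i$ does not depend on $x_{N_i}$, because those terms cancel.
- $\int F_iP\,du$ does not depend on $i$, because $\int HP\,du=0$.
- Since $\mathbb E(\epsilon_1s_l\mid U)=1\{l=1\}\,\partial_vm_1(U)$,
$$\mathbb E(\epsilon_1F_i)=-\frac{i\eta}{\sqrt{p\log n}}\int a\,\partial_vm_1.$$

Let $\bar F_i$ be $F_i$ clipped to $[1/4,3/4]$, and let model $i$ have $\mathbb P(Y=1\mid X,U)=\bar F_i$. This model satisfies A1, and $N_i$ is null in it.

Given $U$, the $s_l$ are bounded, independent and centered. Hoeffding's inequality shows that clipping occurs with probability at most $2n^{-c/\eta^2}$ for large $n$ and $p$. For a small constant $\eta$, the Cauchy–Schwarz inequality then gives $\mathbb E|F_i-\bar F_i|\le Cn^{-2}$.

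So the laws of one observation differ by $O(n^{-2})$ in total variation, and the laws of the data differ by $O(n^{-1})$. Clipping changes $\mathbb E(\epsilon_1F_i)$ by $O(n^{-2})$, which is negligible compared with $(p\log n)^{-1/2}$. ∎

### Proof of Corollary 2

Fix a target exposure $j$ and draw a panel from the other exposures as in Algorithm 2, with $L=1$. Choose the coalition $\hat G$ for which the values $\{\hat\beta_N:N\subset\hat G\}$ have the smallest range, and return any one of these values.

On a good panel, the counting argument in the proof of Theorem 3 shows that $\hat G$ shares a set of size $k$ with a null coalition $G^*$. The error is therefore at most $3\max_{N\subset G^*}|\hat\beta_N-\beta_j|$. By Theorem 2, for suitable constants $b$ and $C$, it is at most $C(n^{-1/2}+p^{-\kappa/2})$ with probability at least $0.9$.

Apply this procedure to $\lceil7\log p\rceil$ disjoint batches of the data, with independent panels, and take the median. By Hoeffding's inequality, the stated bound fails for target $j$ with probability at most $p^{-2}$. A union bound over $j$ gives the first claim. The thresholding claims follow because $\beta_j=0$ for every null exposure. ∎

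### Proof of Theorem 5

Fix $x\in\{0,1\}$, and write $R=R_{\hat\theta}(W,U)=\psi(W)+\Delta$ as in Lemma S.4. If $N$ is null, $Y(x)$ is a function of $(U,X_A,\epsilon_y)$. Hence
$$\mathbb E\{\hat Z_x\mid U,X_A,Y(x)\}=R.$$
The weight $1-\hat Z_x$ vanishes unless $X_1=x$. So the response in step 3 is $Y^\circ=(1-\hat Z_x)Y(x)$. By overlap, $\mathbb EY(x)^8\le M_8/c_0$.

The corresponding bracket in (9) equals $Y(x)-\hat Z_x\{Y(x)-\hat g_x\}$. Its bias is minus
$$\mathbb E[R\{Y(x)-\hat g_x\}]=\mathbb E\{\psi(Y^\circ-\hat g_x)\}+\mathbb E\{\psi R\,Y(x)\}+\mathbb E[\Delta\{Y(x)-\hat g_x\}].$$
By Lemmas S.4 and S.5, the three terms are $O_p(t^\kappa)$, $O_p(t^{2\kappa-7/8})$ and $O_p(t^\kappa)$. The bias is thus $O_p(t^\kappa)$.

As in the proof of Theorem 2, the variable (9) has second moment $O_p(1)$ and fourth moment $O_p(n^{1/2})$, whether or not $N$ is null. The two weights have disjoint supports, so its variance is at least
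$$c_0\,\mathbb E(1-\hat Z_1)^2\ge c_0(1-\mathbb E\hat Z_1)^2=c_0+o_p(1).$$
The conclusions of Theorem 2 follow as before. The proof of Theorem 3 uses no other property of the estimators.

For the lower bound, use the treatment model from the proof of Corollary 1. There $\partial_1^\kappa(1/m_1)$ is nonzero and has constant sign. Since $\Gamma$ vanishes when $x_1=0$, the outcome model (S9) has
$$\tau=\mathbb E\Big[Y\Big\{\frac{X_1}{m_1(U)}-\frac{1-X_1}{1-m_1(U)}\Big\}\Big]=\eta\,p^{-\kappa/2}\int\mathcal D(1/m_1)\sum_x\Gamma\,du.$$
The integral is bounded away from zero. The pair of models giving the $n^{-1/2}$ term is unchanged, since $\tau=\beta$ in both. ∎
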